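# Must Every Forward Pass Pay for the Perturbation? Optimal Noise Couplings for Proxy Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A proxy certificate approves an input after one noisy forward pass, and compensates for the adversary by calibrating at a reduced risk level. Requiring $k$ passes to approve suppresses false approvals, but with independent noise the adversary profits from its perturbation in every pass. We ask how the $k$ Gaussian noises should be coupled, and determine the minimax answer up to universal constants. Suppose one pass errs with probability $p=e^{-\ell}\le1/2$ at the clean point, and the radius is $\mu\le\sqrt\ell$ noise standard deviations. With independent passes the adversary can inflate the error $p^k$ by $\exp(\Theta(k\mu\sqrt\ell))$. For every $k\ge2$, the optimal inflation is
$$\exp\Big(\Theta\big(k\mu^2+\min\{(k\ell\mu^2)^{1/2},(k\ell\mu^2)^{2/3}\}\big)\Big).$$
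Negatively equicorrelated noise attains it, and the lower bound holds for all couplings. In particular, from the second pass on, the price of a small radius $r$ is of order $r^{4/3}$ instead of $r$. We also obtain sharp constants in two regimes, a conformal calibration level that does not deteriorate over a range of $k$, and a pointwise certificate that beats Clopper–Pearson at small budgets.

## 1 Introduction

Randomized smoothing certifies any black-box classifier, typically with thousands of forward passes per input (Cohen et al., 2019). The proxy certificate ProxC of Zargarbashi, Akhondzadeh and Bojchevski (2026) makes the decision with one pass. It measures how often a noisy pass would vote for a false approval at a latent clean point, the *anchor*. It then transfers this rate to the perturbed input through the Neyman–Pearson bound.

One pass is a noisy judge, so it is natural to run a few and approve only if all agree. With independent noise the Neyman–Pearson correction is then paid $k$ times, and a half-space shows that this is exact. However, the model sees one noisy copy at a time, so only the marginal law of the noise matters to it. The joint law is free, and it need not be the same at calibration and at deployment. *Which joint law is best, and what does robustness cost under it?*

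We answer this with the **Corr**elated **C**ertificate (CorrC), which calibrates with independent noise and deploys with negatively correlated noise. A perturbation pushes all copies in the same direction, whereas negative correlation makes it hard for all copies to land on the same side. A proxy could instead place its errors on opposite sides of the input, but then a shift helps it less. Balancing these effects gives Table 1, whose last row is our main result (Theorem 1).

**Table 1.** The price of robustness, $\log(\text{worst-case risk}/p^k)$, up to universal constants. Here $p=e^{-\ell}\le1/2$, $\mu=r/\sigma\le\sqrt\ell$ and $u=k\ell\mu^2$.

| Scheme | Price | As $r\to0$ |
|---|---|---|
| One pass (ProxC) | $\mu\sqrt\ell$ | $r$ |
| $k$ independent passes | $k\mu\sqrt\ell=\sqrt{ku}$ | $r$ |
| $k\ge2$ passes, optimal coupling | $k\mu^2+\min\{u^{1/2},u^{2/3}\}$ | $r^{4/3}$ |

The gain is visible at ordinary parameters. At confidence $99.9\%$, sixteen unanimous votes certify the radius $0.68\sigma$ with correlated noise, against $0.38\sigma$ with Clopper–Pearson. Earlier work is discussed in Appendix B.

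## 2 Background

**Problem setup.** The calibration points $x_1,\dots,x_n\in\mathbb R^d$ and the clean test point $x_{n+1}$ are exchangeable. The adversary moves $x_{n+1}$ by at most $r$ in $\ell_2$ norm, knowing everything except the test-time noise. We rescale so that $\sigma=1$ and the radius is $\mu=r/\sigma$. Throughout, $G$ is a standard Gaussian of the appropriate dimension, $\bar h(x)=\mathbb E\,h(x+G)$, and $\ell=\log(1/p)$.

**Anchored votes.** Let $f$ be the classifier and $\hat h(z,\lambda)\in\{0,1\}$ the proxy. The proxy is non-increasing and right-continuous in $\lambda\in[0,1]$, with $\hat h(\cdot,1)=0$. Zargarbashi et al. (2026) use two anchored losses:
$$h_{x,\lambda}(z)=(1-\mathrm{cert}_{f,r}(x))\,\hat h(z,\lambda)\qquad\text{and}\qquad h_{x,\lambda}(z)=\mathbb I\{f(z)\ne f(x)\}\,\hat h(z,\lambda).$$
The first (ProxC) relies on a sound backbone certificate. The second (ProxC-A) takes its label from the noisy pass.

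The $k$-pass rule approves $\tilde x$ if $\hat h(\tilde x+\epsilon_j,\lambda)=1$ for all $j\le k$. For ProxC-A it also requires the $k$ labels to agree. In both cases a false approval implies $\prod_jh_{x,\lambda}(\tilde x+\epsilon_j)=1$.

**Objective.** A *coupling* $\pi$ is any joint law of $(\epsilon_1,\dots,\epsilon_k)$ with $\mathcal N(0,I_d)$ marginals. The best dimension-free guarantee is
$$V_k(p,\mu)=\sup_d\ \inf_\pi\ \sup\Big\{\mathbb E_\pi\prod_{j=1}^kh(\tilde x+\epsilon_j)\ :\ h:\mathbb R^d\to\{0,1\},\ \bar h(x)\le p,\ \|\tilde x-x\|\le\mu\Big\}.$$
Independence and Lemma 1 below give $V_k(p,0)=p^k$. We therefore call $\log(V_k(p,\mu)/p^k)$ the *price of robustness*.

Lower bounds on $V_k$ also cover adaptive rules and majority votes. Consider any rule that approves when all $k$ votes equal 1, and whose queries on that run have marginal law $\mathcal N(\tilde x,I)$. Those queries define a coupling, and the rule approves whenever they all fall in $\{h=1\}$.

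### 2.1 Randomized Smoothing and Conformal Risk Control

For $h$ with values in $[0,1]$, the function $\Phi^{-1}\circ\bar h$ is 1-Lipschitz, and half-spaces are extremal (Cohen et al., 2019). Independent passes thus have worst-case risk exactly
$$\Phi(\Phi^{-1}(p)+\mu)^k.\tag{1}$$

Conformal risk control (CRC; Angelopoulos et al., 2024) takes exchangeable, non-increasing, right-continuous losses $L_1,\dots,L_{n+1}:[0,1]\to[0,1]$ with $L_i(1)=0$. It sets
$$\lambda^*=\inf\Big\{\lambda:\frac{1+\sum_{i\le n}L_i(\lambda)}{n+1}\le a\Big\},\tag{2}$$
with $\inf\emptyset=1$, and guarantees $\mathbb E\,L_{n+1}(\lambda^*)\le a$.

### 2.2 Three Classical Inequalities

Norms $\|g\|_q$ refer to the standard Gaussian measure.

- **Gaussian Hölder** (Chen, Dafnis and Paouris, 2015, Theorem 1). If $(\epsilon_j)\sim\mathcal N(0,\Sigma\otimes I_d)$, where $\Sigma$ has unit diagonal and $\Sigma\preceq qI$, then $\mathbb E\prod_j|g_j(\epsilon_j)|\le\prod_j\|g_j\|_q$.
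- **Hypercontractivity** (Nelson, 1973). If $g$ has Hermite components $g_0,g_1,\dots$ and $1<q\le2$, then $\sum_n(q-1)^n\|g_n\|_2^2\le\|g\|_q^2$.
- **Bonami's lemma** (O'Donnell, 2014, Chapter 9). A polynomial $Y$ of degree two in independent uniform signs satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$.

## 3 CorrC: Correlated Certificate

Let $\rho>0$ satisfy $\nu:=1-(k-1)\rho\ge0$. Draw independent standard Gaussians $G_1,\dots,G_k$ with average $\bar G$, and set
$$\epsilon_j=\sqrt{1+\rho}\,(G_j-\bar G)+\sqrt\nu\,\bar G.$$
Each $\epsilon_j$ is standard Gaussian, and distinct noises have covariance $-\rho I$. We write $\mathbb E_\rho$ for this coupling. Its correlation matrix has eigenvalues $1+\rho$ and $\nu$. At $\rho=1/(k-1)$ the noises sum to zero, and we call this the *simplex* coupling.

### 3.1 Paying for the Radius Once

**Proposition 1.** *For every measurable $g\ge0$ and all $x,\tilde x$,*
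$$\mathbb E_\rho\prod_{j=1}^kg(\tilde x+\epsilon_j)\le\exp\Big(\frac{\|\tilde x-x\|^2}{2\rho}\Big)\big(\mathbb E\,g(x+G)^{1+\rho}\big)^{k/(1+\rho)}.$$

For $k=1$ this is the familiar Rényi, or Harnack, bound. Independent passes raise the whole one-pass bound to the power $k$. With correlation $-\rho$, the exponential factor appears only once.

*Proof.* For $v\in\mathbb R^d$ put $g_v(e)=g(\tilde x+\nu v+e)\,e^{-\langle v,e\rangle}$. The Gaussian variable $-\langle v,\sum_j\epsilon_j\rangle$ has variance $k\nu\|v\|^2$, and covariance $-\nu v$ with each $\epsilon_j$. Exponential tilting therefore gives
$$\mathbb E_\rho\prod_jg(\tilde x+\epsilon_j)=e^{-k\nu\|v\|^2/2}\,\mathbb E_\rho\prod_jg_v(\epsilon_j),\tag{3}$$
$$\mathbb E\,g_v(G)^q=e^{q^2\|v\|^2/2}\,\mathbb E\,g(\tilde x-(q-\nu)v+G)^q.\tag{4}$$
Apply Gaussian Hölder to (3) with $q=1+\rho$, so that $q-\nu=k\rho$. Choosing $v=(\tilde x-x)/(k\rho)$ moves the center in (4) to $x$. The exponential factors combine to $e^{k(q-\nu)\|v\|^2/2}=e^{\|\tilde x-x\|^2/(2\rho)}$. ∎

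The product form is essential. Under the simplex coupling the average of the copies equals $\tilde x$, so no such bound holds for general functions of all copies.

### 3.2 Marginal and Pointwise Certificates

From now on $k\ge2$ and $\mu>0$. For $\zeta>0$ define $z_k(\zeta)>0$ by
$$z_k(\zeta)^2=\min_{0\le w\le1}\Big[(\mu+\zeta w)^2+\frac{\zeta^2(1-w)^2}{k-1}\Big]=\begin{cases}(\zeta+\mu)^2/k,&\zeta\ge(k-1)\mu,\\[2pt] \mu^2+\zeta^2/(k-1),&\zeta\le(k-1)\mu.\end{cases}\tag{5}$$
For $\rho=\min\{\mu/\zeta,1/(k-1)\}$, substitution shows that
$$(1+\rho)(\zeta^2+\mu^2/\rho)=k\,z_k(\zeta)^2.\tag{6}$$

Given a tolerance $\alpha\in(0,1)$, CorrC sets $\zeta=\sqrt{2\log(1/\alpha)}$ and proceeds in two steps.

1. **Calibration.** Draw *independent* noises $G_{ij}$ and put $L_i(\lambda)=\prod_{j\le k}h_{x_i,\lambda}(x_i+G_{ij})$. Compute $\lambda^*$ from (2) at level $a=\exp(-kz_k(\zeta)^2/2)$.
2. **Deployment.** Run the $k$-pass rule at $\lambda^*$ with the *correlated* noise of parameter $\rho=\min\{\mu/\zeta,1/(k-1)\}$.

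**Proposition 2.** *CorrC has marginal false-approval rate at most $\alpha$:*
$$\mathbb E\Big[\sup_{\|\tilde x-x_{n+1}\|\le\mu}\mathbb E_\rho\prod_jh_{x_{n+1},\lambda^*}(\tilde x+\epsilon_j)\Big]\le\alpha.$$
*For all $k\le1+\zeta/\mu$ its level is $a=e^{-(\zeta+\mu)^2/2}$, which does not depend on $k$.*

*Proof.* Let $P=\bar h_{x_{n+1},\lambda^*}(x_{n+1})$. The losses $L_1,\dots,L_{n+1}$ are exchangeable, and the noises in $L_{n+1}$ are independent of $\lambda^*$ and $x_{n+1}$. Hence CRC gives $\mathbb EP^k\le a$. By Proposition 1 and Jensen's inequality, the risk is at most
$$e^{\mu^2/(2\rho)}\,\mathbb E\,P^{k/(1+\rho)}\le e^{\mu^2/(2\rho)}a^{1/(1+\rho)}.$$
By (6) this equals $e^{-\zeta^2/2}=\alpha$. The last claim is the first case of (5). ∎

Proposition 1 also applies to vote counts, with no calibration set. Write $\mathrm{kl}(\tau)=\tau\log(2\tau)+(1-\tau)\log(2-2\tau)$.

**Proposition 3.** *Fix an input $\tilde x$, a label $\hat y$ chosen before the noise is drawn, and $\beta\in(0,1)$. Let $\hat p$ be the fraction of $k$ simplex-coupled passes that predict $\hat y$. Output*
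$$R=\sqrt{2\,\mathrm{kl}(\hat p)-\frac{2\log(1/\beta)}{k-1}}$$
*if $\hat p>1/2$ and the radicand is positive, and abstain otherwise. With probability at least $1-\beta$, either the rule abstains or $\Pr[f(x+G)=\hat y]>1/2$ for all $x$ with $\|x-\tilde x\|\le R$.*

*Proof.* Let $h=\mathbb I\{f=\hat y\}$. If the closed set $\{\bar h\le1/2\}$ is empty, there is nothing to prove. Otherwise let $x$ be a point of it nearest to $\tilde x$, at distance $\mu_*$. For $\theta\ge0$, Proposition 1 with $g=e^{\theta h(k-1)/k}$ gives
$$\mathbb E\,e^{(k-1)\theta\hat p}\le\Big(e^{\mu_*^2/2}\,\frac{1+e^\theta}{2}\Big)^{k-1}.$$
Chernoff's argument yields $\Pr[\hat p\ge\tau]\le e^{-(k-1)(\mathrm{kl}(\tau)-\mu_*^2/2)}$ for $\tau\in[1/2,1]$. An error requires $R\ge\mu_*$. This means $\hat p\ge\tau$ for the $\tau$ at which the bound equals $\beta$, and it is impossible if no such $\tau$ exists. ∎

### 3.3 The Optimal Price

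**Theorem 1.** *There are universal constants $c,C>0$ such that for all $k\ge2$, $0<p\le1/2$ and $0<\mu\le\sqrt\ell$, with $u=k\ell\mu^2$,*
$$c\big(k\mu^2+\min\{u^{1/2},u^{2/3}\}\big)\le\log\frac{V_k(p,\mu)}{p^k}\le C\big(k\mu^2+\min\{u^{1/2},u^{2/3}\}\big).$$
*The upper bound is attained in every dimension by the coupling $\mathbb E_\rho$, for a suitable $\rho$.*

For $\mu>\sqrt\ell$ the price is $\Theta(k\ell)$, because $V_k\le1$ and $V_k$ is non-decreasing in $\mu$. So the order of the price is determined at every radius.

The exponent $2/3$ needs more than Proposition 1. It uses the fact that all passes query the *same* proxy. One tilt then removes the linear Hermite component of every factor, and correlation becomes harmful only at second order.

In two regimes the constants of Proposition 1 are themselves sharp.

**Proposition 4.** *Let $k\ge2$, $p\in(0,1)$ and $\mu>0$.*

*(a) With $\varepsilon=\mathbb E(\mu G+\mu^2/2-\ell)_+$,*
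$$\big(p\,e^{\mu^2/2-\varepsilon}\big)^k\le V_k(p,\mu)\le\big(p\,e^{\mu^2/2}\big)^{k-1}.$$

*(b) For every $\zeta>0$,*
$$\sqrt{2\ell}\ge z_k(\zeta)\ \Longrightarrow\ V_k(p,\mu)\le e^{-\zeta^2/2},$$
$$\sqrt{2\ell}\le z_k(\zeta)-\sqrt k-\sqrt{2\log k}\ \Longrightarrow\ V_k(p,\mu)\ge\Phi(-\zeta).$$

In (a), $\varepsilon$ is exponentially small in $1/\mu^2$ for fixed $p$. Up to this term, the simplex coupling is optimal to within one pass. Part (b) identifies the exact tail exponent for fixed $k$, including the phase transition in (5). Both results are proved in Appendix A.

**Fundamental limitations.** The lower bounds concern high dimension, and the constants in Theorem 1 are not optimized. For $p$ close to 1, Proposition 1 can be weaker than (1). Correlation can also reduce approvals on clean inputs. If one pass rejects with probability $\theta$, the approval probability is at least $1-k\theta$, which is at most $\binom k2\theta^2$ below its independent value. The effect on the certified ratio of a trained network is an empirical question that we do not address.

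## 4 Numerical Comparison

All numbers below evaluate closed formulas. No models were run.

**Marginal calibration.** Applying the single-sample correction to $k$ stacked independent copies gives the level $\Phi(\Phi^{-1}(\alpha)-\sqrt k\mu)$. By (1), a bound $\mathbb EP^k\le a$ can imply risk $\alpha$ for independent passes only if $a\le\Phi(\Phi^{-1}(\alpha^{1/k})-\mu)^k$. Table 2 shows that CorrC exceeds this limit by factors of about 2 to 3.5. The smallest usable calibration size, $1/a-1$, shrinks accordingly.

**Table 2.** Calibration level $a$ for $\alpha=5\%$. Larger is better.

| $\mu$ | $k$ | Stacked | Independent limit | CorrC |
|---|---|---|---|---|
| 0.28 | 9 | 0.65% | 1.27% | **2.42%** |
| 0.5 | 5 | 0.29% | 0.55% | **1.30%** |
| 1.0 | 3 | 0.037% | 0.075% | **0.26%** |
| 1.5 | 2 | 0.008% | 0.014% | **0.041%** |

**Pointwise certification.** In the headline setting of ProxC, $r=0.14$ and $\sigma=0.5$, Proposition 4(a) gives
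$$0.519^k\le V_k(1/2,\,0.28)\le0.520^{k-1},$$
while independent passes give about $0.610^k$. Table 3 compares certified radii.

**Table 3.** Radius in units of $\sigma$ after $k$ unanimous votes, with $\beta=10^{-3}$.

| $k$ | 12 | 16 | 20 | 32 | 50 |
|---|---|---|---|---|---|
| Clopper–Pearson | 0.16 | 0.38 | 0.55 | 0.86 | **1.13** |
| Proposition 3 | **0.36** | **0.68** | **0.81** | **0.97** | 1.05 |

A better confidence interval cannot close the gap at small $k$. By the half-space example, a valid rule based on 16 independent votes, even a randomized one, can certify $0.68\sigma$ after a unanimous vote with probability at most $\beta/\Phi(0.68)^{16}<10\%$. Proposition 3 always does.

**A separation in certified ratio.** Fix $k$, let $\mu\to\infty$, and set $\zeta=(k-1)\mu$ and $\alpha=e^{-\zeta^2/2}$. Take equally likely clean points $\pm D/2\in\mathbb R$ with $D=(\sqrt k+0.2)\mu$. Use ProxC-A with $f=\mathrm{sign}$ and the proxy $|z|>D/2-0.2\mu$.

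The clean rate of wrong votes is $\Phi(-\sqrt k\mu)\le e^{-z_k(\zeta)^2/2}$. By Proposition 1 and (6), the correlated rule has risk at most $\alpha$. It approves clean points with probability at least $1-k\Phi(-0.2\mu)\to1$.

Now take any rule with risk $\alpha$ that sees only $k$ independent noisy copies. Suppose it approves one clean point with the correct label with probability $q$. Moving the other point toward it gives, by the Neyman–Pearson bound,
$$\Phi\big(\Phi^{-1}(q)-\sqrt k(D-\mu)\big)\le2\alpha.$$
Since $\sqrt k(D-\mu)\le(k-1.1)\mu$, we get $q\to0$. Approvals with the wrong label also vanish, so the certified ratio tends to zero.

## 5 Conclusion

The Neyman–Pearson correction is tight for one pass, but it need not be paid again for each further pass. Negative correlation lowers the price without changing the model or the noise it sees, and no coupling improves on it by more than a constant factor. The order of the price as $p\to1$, and its analogue for discrete smoothing, remain open.

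## A Proofs

### A.1 From Arbitrary Couplings to Gaussian Ones

For a $k\times k$ correlation matrix $\Sigma$ and $h:\mathbb R^m\to[0,1]$, let
$$Q_\Sigma(h)=\mathbb E\prod_jh(\xi_j),\qquad(\xi_j)\sim\mathcal N(0,\Sigma\otimes I_m).$$
Call $h$ *admissible* if it is continuous almost everywhere and $\bar h(-\mu e_1)\le p$.

**Lemma 1.** *Every admissible $h$ satisfies $V_k(p,\mu)\ge\inf_\Sigma Q_\Sigma(h)$.*

*Proof.* We first show that allowing functions $g:\mathbb R^d\to[0,1]$ does not change the inner supremum in $V_k$. Let $\bar g(x)\le p$ and $0<\theta<1$. Tile $\mathbb R^d$ by small cubes carrying independent uniform labels in $[0,1]$. Set $g'(z)=1$ if the label of the cube containing $z$ is at most $\theta g(z)$, and $g'(z)=0$ otherwise.

For any $k$ points, $\mathbb E\prod_jg'(z_j)\ge\theta^k\prod_jg(z_j)$, because points sharing a cube contribute a minimum in place of a product. Also, $\overline{g'}(x)$ has mean at most $\theta p$ and variance at most the largest Gaussian mass of a cube. So $\overline{g'}(x)\le p$ with probability tending to one as the cubes shrink. Letting $\theta\to1$ proves the claim.

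For each $d$, choose a coupling with worst-case risk at most $V_k+1/d$. Its Gram matrix $(\langle\epsilon_i,\epsilon_j\rangle/d)_{ij}$ is positive semidefinite, and its diagonal tends to 1 in probability. Along a subsequence it therefore converges in law to a random correlation matrix $\Sigma$.

Let $\Gamma$ be an independent $m\times d$ standard Gaussian matrix, and put $\Pi=(\Gamma\Gamma^\top)^{-1/2}\Gamma$. The rows of $\Pi$ are orthonormal, so $h\circ\Pi$ is feasible with $\tilde x=0$ and $x=-\mu\Pi^\top e_1$. Thus $\mathbb E\prod_jh(\Pi\epsilon_j)\le V_k+1/d$.

Given the noises, the vectors $\Gamma\epsilon_j/\sqrt d$ are Gaussian, with covariance the Gram matrix tensored with $I_m$. Moreover $\Gamma\Gamma^\top/d\to I_m$ in probability. Hence $(\Pi\epsilon_j)$ converges in law to the mixture of the laws $\mathcal N(0,\Sigma\otimes I_m)$. Each limiting marginal is standard Gaussian, so the discontinuities of $h$ are negligible. We conclude that $\mathbb E\,Q_\Sigma(h)\le V_k$. ∎

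### A.2 Lower Bound of Theorem 1

**The proxy.** Let $m=\lfloor3\ell\rfloor$. Since $\ell\ge\log2$, we have $m\ge2$ and $m\ge2\ell$. For a parameter $0\le t\le\sqrt\ell/2$ and a uniform sign $s$, define
$$h(v)=K\,\mathbb E_s\exp\big(-\tfrac16\|v-te_1-s\sqrt\ell\,e_2\|^2\big),\qquad v\in\mathbb R^m.$$
The offset along $e_1$ exploits the perturbation, and the two bumps along $e_2$ exploit correlation. We choose $K$ so that
$$p=\bar h(-\mu e_1)=K(3/4)^{m/2}\exp\big(-\tfrac18[(t+\mu)^2+\ell]\big).\tag{7}$$
Then $\log K\le\ell\,(-1+\frac32\log\frac43+\frac{13}{32})<0$, so $h$ is admissible.

**Its risk.** Fix $\Sigma$, and put $S=(3I+\Sigma)/4$ and $B=I-S^{-1}$. For $X\sim\mathcal N(0,\Sigma)$ and $b\in\mathbb R^k$,
$$\mathbb E\,e^{-\|X-b\|^2/6}=(3/4)^{k/2}(\det S)^{-1/2}e^{-b^\top S^{-1}b/8}.$$
Apply this in each of the $m$ coordinates and divide by the $k$th power of (7). With $\mathbf s$ a vector of $k$ independent uniform signs,
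$$\frac{Q_\Sigma(h)}{p^k}=(\det S)^{-m/2}\exp\Big(\frac{k\mu^2}8+\frac{kt\mu}4+\frac{t^2}8\mathbf 1^\top B\mathbf 1\Big)\,\mathbb E\exp\Big(\frac\ell8\mathbf s^\top B\mathbf s\Big).\tag{8}$$

**The diagonal of $B$.** The eigenvalues of $S$ are $1+\delta_i$, with $\delta_i\ge-1/4$ and $\sum_i\delta_i=0$. Hence $\Delta:=-\operatorname{tr}B=\sum_i\delta_i^2/(1+\delta_i)$.

For $\delta\ge-1/4$ we have $\delta-\log(1+\delta)\ge\frac38\,\delta^2/(1+\delta)$. So the determinant contributes at least $\frac{3m}{16}\Delta\ge\frac38\ell\Delta$ to the logarithm of (8). The diagonal of $B$ contributes $-\frac18(t^2+\ell)\Delta\ge-\frac14\ell\Delta$. The sum is nonnegative, and we drop it.

**The off-diagonal part.** Let $B_0$ be $B$ with its diagonal set to zero. Put $\kappa=\ell\|B_0\|_F$ and $Y=\frac\ell8\mathbf s^\top B_0\mathbf s$. Then $\mathbb EY=0$, and $Y$ has standard deviation $\varsigma=\sqrt2\,\kappa/8$.

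Bonami's lemma and Hölder's inequality give $\mathbb E|Y|\ge\varsigma/9$, so $\mathbb EY_+\ge\varsigma/18$. By Paley–Zygmund, $\Pr[Y\ge\varsigma/36]\ge36^{-2}$. The function $e^y-1-y$ is nonnegative everywhere and increasing for $y\ge0$, so
$$\mathbb Ee^Y\ge1+36^{-2}\big(e^{\varsigma/36}-1-\varsigma/36\big).$$
Thus $\log\mathbb Ee^Y\ge c_0\min\{\kappa,\kappa^2\}$ for a universal $c_0\in(0,1/4]$.

**The choice of $t$.** Write $\tau=kt^2/\ell$. Since $|\mathbf 1^\top B_0\mathbf 1|\le k\|B_0\|_F$, equation (8) gives
$$\log\frac{Q_\Sigma(h)}{p^k}\ge\frac{k\mu^2}8+\frac{\sqrt{\tau u}}4-\frac{\tau\kappa}8+c_0\min\{\kappa,\kappa^2\}.$$
Take $\tau=c_0\min\{1,u^{1/3}\}$. This choice does not depend on $\Sigma$, and it respects $t\le\sqrt\ell/2$.

For every $\kappa\ge0$, the last two terms sum to at least $-\tau^2/(256c_0)$. With $\omega=\min\{u^{1/2},u^{2/3}\}$ we have $\sqrt{\tau u}=\sqrt{c_0}\,\omega$ and $\tau^2/c_0\le\sqrt{c_0}\,\omega$. Therefore
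$$\log\frac{Q_\Sigma(h)}{p^k}\ge\frac{k\mu^2}8+\frac{\sqrt{c_0}}5\,\omega$$
for all $\Sigma$. Lemma 1 completes the proof. ∎

### A.3 Upper Bound of Theorem 1

Proposition 1 bounds the price by $\mu^2/(2\rho)+k\ell\rho$. For $\rho=\min\{\mu/\sqrt{2k\ell},1/(k-1)\}$, this is at most $\sqrt{2u}+k\mu^2/2$, which settles the case $u\ge1$. For $u<1$ we need the following second-order estimate.

**Lemma 2.** *Let $g\ge0$ satisfy $\mathbb Eg(G)=1$, $\mathbb E[Gg(G)]=0$ and $\|g\|_2\le e^\Lambda$, where $\Lambda\ge1$. If $\chi:=17\Lambda k\rho\le1/2$, then $\mathbb E_\rho\prod_jg(\epsilon_j)\le1+2\chi^2$.*

*Proof.* Expand $g=\sum_n\langle T_n,H_n\rangle/n!$, where $H_n$ is the $n$th Hermite tensor and $T_n$ is symmetric. Let $t_n$ be the Frobenius norm of $T_n$. Then $t_0=1$, $t_1=0$ and $\|g_n\|_2^2=t_n^2/n!$.

Put $q=1+1/\Lambda$. Interpolation between $L^1$ and $L^2$ gives $\|g\|_q\le\|g\|_2^{2/(\Lambda+1)}\le e^2$. Hypercontractivity then gives $\sum_n\Lambda^{-n}t_n^2/n!\le e^4$. By Cauchy–Schwarz, for $s\ge0$,
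$$M(s):=\sum_n\frac{t_ns^n}{n!}\le1+e^2\Big(\sum_{n\ge2}\frac{(\Lambda s^2)^n}{n!}\Big)^{1/2}\le1+\frac{e^2}{\sqrt2}\Lambda s^2e^{\Lambda s^2/2}\le e^{6\Lambda s^2}.\tag{9}$$

By Gaussian Hölder with exponent 2, the expectation of the product is continuous in each factor in $L^2$. It therefore suffices to bound it for finite truncations of the expansion. For these we use the diagram formula (Janson, 1997), which follows by comparing coefficients in
$$\mathbb E_\rho\prod_je^{\langle b_j,\epsilon_j\rangle-\|b_j\|^2/2}=\exp\Big(-\rho\sum_{i<j}\langle b_i,b_j\rangle\Big).$$
It expresses the expectation as a sum over loopless multigraphs $(n_{ij})_{i<j}$ on $k$ vertices. A multigraph with degrees $d_j$ contributes $\prod_{i<j}(-\rho)^{n_{ij}}/n_{ij}!$ times the contraction of $T_{d_1},\dots,T_{d_k}$ along its edges.

Contracting two tensors over all their shared indices gives a tensor whose Frobenius norm is at most the product of theirs. So the full contraction is at most $\prod_jt_{d_j}$ in absolute value. The multigraphs with $N\ge1$ edges thus contribute at most
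$$\frac{\rho^N}{N!}\Big(\sum_{i<j}\partial_i\partial_j\Big)^N\prod_jM(s_j)\Big|_{s=0}\le\frac{\rho^N}{2^NN!}\Big(\sum_i\partial_i\Big)^{2N}\prod_jM(s_j)\Big|_{s=0}=\rho^N(2N-1)!!\;[s^{2N}]M(s)^k.$$
The coefficients of $M$ are nonnegative, so (9) at $s^2=N/(6\Lambda k)$ gives $[s^{2N}]M^k\le(6e\Lambda k/N)^N$. The AM–GM inequality gives $(2N-1)!!\le N^N$. Hence the contribution is at most $\chi^N$.

The empty graph contributes 1. Graphs with one edge contribute 0, because $t_1=0$. Summing $\chi^N$ over $N\ge2$ proves the lemma. ∎

Now let $u<1$. Set $\eta=u^{1/3}/(2000\ell)\le1/2$ and $\rho=\eta/(k-1)$, so that $\nu=1-\eta$. Let $h$, $x$ and $\tilde x$ be feasible. Increasing $h$ if necessary, we may assume $\bar h(x)=p$.

**Centering.** The function $\psi=\sqrt{2\log(1/\bar h)}$ is 1-Lipschitz. To see this, take points $y,y'$ at distance $D\in(0,\psi(y))$. Proposition 1 with one pass and parameter $D/(\psi(y)-D)$ gives $\psi(y')\ge\psi(y)-D$.

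Since $\eta<1$, the smooth function
$$y\longmapsto\log\bar h(y)+\frac{\|y-\tilde x\|^2}{2\eta}$$
is therefore coercive. Let $y$ be a minimizer and put $v=(\tilde x-y)/\eta$. Stationarity gives $v=\nabla\log\bar h(y)$, so $\|v\|\le\psi(y)$. Consequently $\psi(y)\le\sqrt{2\ell}+\mu+\eta\psi(y)$, which implies $\psi(y)^2\le24\ell$.

Let $h_v$ be the tilted function from the proof of Proposition 1. Tilting as in (4) gives
$$\mathbb Eh_v(G)=e^{\|v\|^2/2}\,\bar h(y),\qquad\|h_v\|_2\le e^{\|v\|^2},$$
$$\mathbb E[Gh_v(G)]=e^{\|v\|^2/2}\big(\nabla\bar h(y)-v\bar h(y)\big)=0.$$
Thus $g=h_v/\mathbb Eh_v(G)$ is centered and has $\|g\|_2\le e^{\psi(y)^2}$. Lemma 2 applies with $\Lambda=24\ell$, because $k\rho\le2\eta$ gives $\chi\le816\,\ell\eta\le u^{1/3}/2$.

**Conclusion.** By (3), and by comparing the minimizer $y$ with the anchor $x$,
$$\mathbb E_\rho\prod_jh(\tilde x+\epsilon_j)=\Big(\bar h(y)\,e^{\|y-\tilde x\|^2/(2\eta)}\Big)^k\,\mathbb E_\rho\prod_jg(\epsilon_j)\le p^k\,e^{k\mu^2/(2\eta)}\big(1+u^{2/3}\big).$$
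Since $k\mu^2/(2\eta)=1000\,u^{2/3}$, the price is at most $1001\,u^{2/3}$. ∎

### A.4 Proof of Proposition 4

**(a)** The upper bound is Proposition 1 with $\rho=1/(k-1)$. For the lower bound, the function $h(v)=\min\{1,pe^{\mu v+\mu^2/2}\}$ on $\mathbb R$ is admissible. For every $\Sigma$, Jensen's inequality gives
$$Q_\Sigma(h)\ge\exp\big(k\,\mathbb E\log h(G)\big)=\big(pe^{\mu^2/2-\varepsilon}\big)^k.$$
Now apply Lemma 1.

**(b)** The first implication follows from Proposition 1 and (6). For the second, take $m=k$ and
$$h(v)=\mathbb I\big\{\|v+\mu e_1\|\ge z_k(\zeta)-\sqrt{2\log k}\big\}.$$
Gaussian concentration gives $\bar h(-\mu e_1)\le\Pr[\|G\|\ge\sqrt k+\sqrt{2\ell}]\le p$, so $h$ is admissible.

Fix $\Sigma$ and unit vectors $b_1,\dots,b_k\in\mathbb R^k$ with Gram matrix $\Sigma$. We may write $\xi_j=\Gamma b_j$ for a $k\times k$ standard Gaussian matrix $\Gamma$. The differences $b_j-b_1$ span at most $k-1$ dimensions. Hence there are a unit vector $b_0$ and a number $w\in[0,1]$ with $\langle b_0,b_j\rangle=\sqrt w$ for all $j\ge1$.

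Let $O$ annihilate $b_0$ and map $b_0^\perp$ isometrically onto $e_1^\perp$. Define
$$A=\zeta\sqrt w\,e_1b_0^\top+\zeta\sqrt{\frac{1-w}{k-1}}\;O.$$
Then $\|A\|_F=\zeta$, and by (5), for every $j\ge1$,
$$\|\mu e_1+Ab_j\|^2=(\mu+\zeta w)^2+\frac{\zeta^2(1-w)^2}{k-1}\ge z_k(\zeta)^2.$$
Projecting onto the direction of $\mu e_1+Ab_j$ shows that
$$\Pr\big[h((\Gamma+A)b_j)=0\big]\le\Phi\big(-\sqrt{2\log k}\big)\le\frac1{2k}.$$
So under the shifted matrix $\Gamma+A$, all $k$ votes equal 1 with probability at least $1/2$. The shift has length $\zeta$ in $\mathbb R^{k\times k}$, so the Neyman–Pearson bound gives $Q_\Sigma(h)\ge\Phi(-\zeta)$. Lemma 1 completes the proof. ∎

## B Related Works

**Proxy certificates.** The anchored losses and the marginal false-approval guarantee are due to Zargarbashi et al. (2026). The use of Jensen's inequality to carry a conformal guarantee through a smoothing bound comes from Zargarbashi et al. (2025), and Proposition 2 follows that pattern. Both papers make the certification decision with one noise draw, so the choice of a coupling does not arise there.

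**Sampling in randomized smoothing.** Cohen et al. (2019) apply Clopper–Pearson intervals to independent votes. Voráček (2024) gives the optimal randomized interval for such votes, as well as confidence sequences. Horváth et al. (2022) reduce variance through ensembles and sample adaptively. Proposition 3 is consistent with the optimality of binomial intervals, since its votes are not binomial and it bounds the radius directly.

The closest use of dependent noise that we know is the dipole smoothing of Levine et al. (2020). It evaluates antithetic pairs, in the sense of Hammersley and Morton (1956), and uses the symmetric part of the classifier to strengthen a pointwise certificate. Our case $k=2$, $\rho=1$ rests on the same symmetry. For indicators it is the classical shift inequality for symmetric sets, usually attributed to Borell. We are not aware of earlier work that tunes the correlation to the radius or proves lower bounds over all couplings.

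**Gaussian inequalities.** The one-pass case of Proposition 1 is the Gaussian form of the dimension-free Harnack inequality of Wang (1997). It corresponds to the Rényi divergence used for certification by Li et al. (2019). Our extension to $k$ passes is a short consequence of Chen et al. (2015). Centering by an exponential tilt is the classical saddle-point device. The contributions here are the minimax problem, its solution in Theorem 1 and Proposition 4, and the resulting certificates.
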